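# Finiteness and hypomonotonicity for a dense set of degenerate $p$-Laplace problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider the Dirichlet problem $-\Delta_p u=g(u)+h$ on a bounded $C^2$ domain $\Omega\subset\mathbb R^n$, where $n\ge2$, $p>2$ and $g$ is Lipschitz, with no sign or monotonicity condition. We prove that the number of solutions is finite and odd for a set of smooth data $h$ which is dense in the uniform norm. In fact this holds for almost every $h$ in an open subset of $C^1(\overline\Omega)$ which is dense in the uniform norm. For these data, the hypomonotonicity inequality of Gárciga Otero and Iusem holds near each solution, with one point fixed at the solution and with the $p$-th power of the norm of $W^{1,p}_0$ as regularizing function. A localized version of their proximal-extragradient method then converges in norm. In contrast, when $g(u)=\lambda u$ with $\lambda>0$, a residual set of data in the dual of $W_0^{1,p}$ gives infinitely many solutions, and the inequality fails at one of them.

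**Key words:** hypomonotone operator, $p$-Laplacian, Sard theorem, finiteness of solutions, hybrid proximal-extragradient algorithm.

## 1 Introduction

Let $\Omega\subset\mathbb R^n$, $n\ge2$, be a bounded domain of class $C^2$, let $p>2$, and let $g:\mathbb R\to\mathbb R$ be Lipschitz. Our subject is the problem

$$\text{Find } u\in B=W_0^{1,p}(\Omega)\ \text{ such that }\ T(u):=-\Delta_pu-g(u)=h, \tag{1}$$

where $\Delta_pu=\operatorname{div}(|\nabla u|^{p-2}\nabla u)$. The map $T:B\to B^*$ is a basic example of a nonmonotone operator on a Banach space which is not a Hilbert space.

Rockafellar's analysis of the proximal point algorithm [16] rests on monotonicity. In Hilbert spaces, Pennanen [15] and Iusem, Pennanen and Svaiter [11] showed that local convergence survives if $T^{-1}+\rho I$ is monotone near the solution. Gárciga Otero and Iusem [10] carried this idea to Banach spaces, replacing $I$ by the derivative of the conjugate $f_*$ of a regularizing function $f$. When one of the two points being compared is a solution $\bar u$, their condition reads

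$$\langle u-\bar u,v\rangle\ge-\rho\,\langle f_*'(v),v\rangle,\qquad v=T(u)-h, \tag{2}$$

for $u$ near $\bar u$. Their Fejér estimates come from this inequality. They motivate their local theory by the expectation that such a condition is generic, and refer to the Hilbertian case for support. We examine that expectation for (1). This leads first to a more basic question: can a small change of $h$ make the set of solutions finite?

For $p=2$ and smooth $g$, such questions are answered by the Sard–Smale theorem [19]. See [17] for generic finiteness in boundary value problems, and [1, 12] for versions in terms of null sets. For $p>2$ this theorem is unavailable, because $T'(u):B\to B^*$ is never a Fredholm operator. The linearized operator has ellipticity $|\nabla u|^{p-2}$, which vanishes on the critical set of the unknown solution, and little is known about that set.

Two lines of work come closest to ours. Cingolani and Vannella [4] proved perturbation results of Marino–Prodi type for nondegenerate variants of the operator, such as $\Delta_p+\Delta$; related finite dimensional reductions appear in [3]. For $\Delta_p$ itself, Damascelli and Sciunzi [5] proved Poincaré inequalities with weight $|\nabla u|^{p-2}$, and a spectral theory of the linearized operator was built on them in [2]. These last results require a positive source term. We know of no earlier proof that (1) has finitely many solutions for a dense set of data.

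Our main result, Theorem 2, gives this for all $p>2$, all $n\ge2$ and all Lipschitz $g$, with smooth data and density in the uniform norm. The proof has three steps.

First, we show that the linearized energy controls $L^2$ compactly unless the solution has a *dead point*, where $\nabla u$, $g(u)+h$ and $\nabla h$ all vanish. The observation is that a slope of $h$ can replace the sign of the source: near a critical point of $u$, it makes a derivative of $u$ a small strict supersolution of the linearized equation.

Second, we prove a Sard theorem which needs this compactness only at the solution under consideration. It shows that, for almost every $h$, all solutions without dead points are nondegenerate. These two steps occupy Section 3.

Third, in Section 4, we remove the solutions with dead points, on whose number we have no control. We move the critical points of $h$ along thin tubes, again and again, until any remaining such solution would have to be nearly constant on a fixed ball.

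In Section 5 we show that nondegenerate solutions satisfy (2) with $f=\frac1p\|\cdot\|^p$, and that the inexact method of [10] converges locally to them in norm. We prove (2) only, and not the two-point condition assumed in [10], so existence of the iterates needs a separate argument. In Section 6 we show that density in $B^*$ cannot be improved to genericity in the sense of Baire. For $g(u)=\lambda u$, $\lambda>0$, both finiteness and (2) fail for a residual set of $h\in B^*$.

## 2 Preliminaries

The assumptions on $\Omega$, $n$, $p$ and $g$ made above hold throughout, and $L>0$ is a Lipschitz constant of $g$. We put $q=p/(p-1)$ and $\|u\|=\|\nabla u\|_{L^p}$. The dual norm is $\|\cdot\|_*$, and the norm of $H=L^2(\Omega)$ is $\|\cdot\|_2$. Thus $B\subset H\subset B^*$, and the first inclusion is compact. The letter $C$ denotes constants which may change from line to line. We refer to [6] for the Leray–Schauder degree and for the surjectivity of coercive maximal monotone operators.

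The map $a(\zeta)=|\zeta|^{p-2}\zeta$ is of class $C^1$ on $\mathbb R^n$. Its derivative is symmetric, with eigenvalues between $|\zeta|^{p-2}$ and $(p-1)|\zeta|^{p-2}$. For some $c_p>0$,

$$(a(\zeta')-a(\zeta))\cdot(\zeta'-\zeta)\ge\max\left\{c_p|\zeta'-\zeta|^p,\ \tfrac12|\zeta|^{p-2}|\zeta'-\zeta|^2\right\}.$$

Write $E_u(\phi)=\int_\Omega|\nabla u|^{p-2}|\nabla\phi|^2$. Then, for $u,\phi\in B$,

$$\langle\phi,T(u+\phi)-T(u)\rangle\ge\max\left\{c_p\|\phi\|^p,\tfrac12E_u(\phi)\right\}-L\|\phi\|_2^2. \tag{3}$$

Hence $T+2LI$ is continuous, strictly monotone and coercive, and so it has an inverse $R:B^*\to B$. For $y,y'\in B^*$, the difference $\phi=R(y')-R(y)$ satisfies

$$\max\left\{c_p\|\phi\|^p,\tfrac12E_{R(y)}(\phi)\right\}+L\|\phi\|_2^2\le\langle\phi,y'-y\rangle. \tag{4}$$

In particular $R$ is continuous. Define

$$K=2LR,\qquad N=I-K=T\circ R.$$

The solutions of (1) are the points $R(y)$ with $N(y)=h$. For $y\in B^*$ and $k\in H$, let

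$$N_y(k)=N(y+k)-N(y)=k-[K(y+k)-K(y)]\in H.$$

By (4), the term in brackets is a $2$-Lipschitz map of $k\in H$ into $H$. It sends bounded sets to relatively compact sets, and its norm is at most $C\|k\|_2^{1/(p-1)}$. The Leray–Schauder degree therefore applies to $N_y$.

**Definition 1.** *The point $u=R(y)$, and also $y$, is called regular if there are $c,r>0$ such that*

*i) $\|N_y(k)\|_2\ge c\|k\|_2$ whenever $\|k\|_2\le r$,*

*ii) the degree of $N_y$ at $0$ on the ball $\{\|k\|_2<r\}$ is $1$ or $-1$.*

A regular solution $\bar u=R(y)$ is isolated, because for any other solution $u$ the vector $2L(u-\bar u)$ is a zero of $N_y$.

**Lemma 1.** *i) If $\{T(u_j)\}$ converges in $B^*$, then $\{u_j\}$ has a subsequence which converges in $B$.*

*ii) For each $M$, the solutions of (1) corresponding to all data with $\|h\|_{L^\infty}\le M$ form a relatively compact subset of $C^1(\overline\Omega)$.*

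*Proof.* Since $p>2$, (3) with $u=0$ shows that $T^{-1}$ maps bounded sets to bounded sets. In (i), a subsequence therefore converges in $H$. It converges in $B$ because $u_j=R(T(u_j)+2Lu_j)$.

In (ii), the solutions are bounded in $B$ and satisfy $|\Delta_pu|\le C(1+|u|)$, so they are uniformly bounded [13, Chapter 4]. By Lieberman's theorem [14], functions in $B$ for which $u$ and $\Delta_pu$ are uniformly bounded form a bounded subset of $C^{1,\beta}(\overline\Omega)$ for some $\beta>0$. $\square$

The words "almost every" will refer to the following class of measures.

**Definition 2.** *A random perturbation is a series $\xi=\sum_i\xi_ie_i$ which converges almost surely in $C^1(\overline\Omega)$. Here the $e_i\in C^1(\overline\Omega)$ are linearly independent and span a dense subspace of $H$, and the $\xi_i$ are independent real random variables having densities.*

Every centered Gaussian measure with full support on $C^m(\overline\Omega)$, $1\le m<\infty$, is the law of such a series. For another example, take for $e_i$ the monomials, and let $\xi_i$ be uniform on $[-\varepsilon_i,\varepsilon_i]$ with $\varepsilon_i$ decreasing fast enough. This gives random perturbations which always lie in $C^\infty(\overline\Omega)$ and have $C^2$ norm as small as we wish.

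## 3 Solutions without dead points

**Definition 3.** *Let $h\in C^1(\overline\Omega)$ and let $u$ solve (1). A dead point of $u$ is a point $x\in\overline\Omega$ such that*

$$\nabla u(x)=0,\qquad g(u(x))+h(x)=0,\qquad\nabla h(x)=0.$$

*We denote by $\mathcal D(h)$ the set of solutions which have a dead point, and we put*

$$\mathcal U=\{h\in C^1(\overline\Omega)\mid\mathcal D(h)=\emptyset\}.$$

If $h_j\to h$ in $C^1(\overline\Omega)$ and $u_j\in\mathcal D(h_j)$, then by Lemma 1(ii) a subsequence converges in $C^1(\overline\Omega)$ to an element of $\mathcal D(h)$. Consequently

$$\{h\mid\mathcal D(h)\subset V\}\ \text{ is open in } C^1(\overline\Omega)\text{ for every open } V\subset C^1(\overline\Omega). \tag{5}$$

In particular $\mathcal U$ is open.

### 3.1 Compactness

The first case in the next lemma is the one with a signed source, as in [5]. The second case uses Picone's classical device of dividing by a positive supersolution.

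**Lemma 2.** *Let $h\in C^1(\overline\Omega)$ and let $u$ solve (1). Let $x_0\in\overline\Omega$ be a zero of $\nabla u$ which is not a dead point. For every $\varepsilon>0$ there is an open ball $U$ centered at $x_0$ such that*

$$\|\phi\|_2^2\le\varepsilon E_u(\phi)\qquad\text{for all }\phi\in C_c^\infty(U\cap\Omega). \tag{6}$$

*Proof.* Put $F=g(u)+h$. Given a small $\tau>0$, take $U$ so small that $|\nabla u|\le\tau$ on $U\cap\Omega$.

Suppose first that $F(x_0)\ne0$, and let $\mu=|F(x_0)|/2$. After shrinking $U$, the function $F$ has constant sign and $|F|\ge\mu$ on $U\cap\Omega$. Testing the equation with $\phi^2$ gives

$$\mu\|\phi\|_2^2\le2\int|\nabla u|^{p-1}|\phi||\nabla\phi|\le2\tau^{p/2}\|\phi\|_2E_u(\phi)^{1/2}.$$

This implies (6) for small $\tau$.

Suppose now that $\nabla h(x_0)\ne0$. Write $\nabla h(x_0)=2\mu e$ with $|e|=1$ and $\mu>0$. We may assume that $L\tau\le\mu/2$ and that $\partial_eh\ge3\mu/2$ on $U\cap\Omega$. Fix $\phi$. For small $s>0$, define near its support

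$$z(x)=\frac{u(x+se)-u(x)}s,\qquad F_s(x)=\frac{F(x+se)-F(x)}s,$$

$$A_s(x)=\int_0^1Da\big((1-t)\nabla u(x)+t\nabla u(x+se)\big)\,dt.$$

Then $z$ is of class $C^1$, $|z|\le\tau$, and $F_s\ge3\mu/2-L\tau\ge\mu$. Subtracting the equation from its translate gives $-\operatorname{div}(A_s\nabla z)=F_s$ weakly.

Test this equation with $\phi^2/(z+2\tau)$, and write $\theta=\phi/(z+2\tau)$. Since $A_s$ is symmetric and positive semidefinite,

$$\frac\mu{3\tau}\|\phi\|_2^2\le\int\frac{F_s\phi^2}{z+2\tau}=\int\left(2\theta A_s\nabla z\cdot\nabla\phi-\theta^2A_s\nabla z\cdot\nabla z\right)\le\int A_s\nabla\phi\cdot\nabla\phi.$$

As $s\to0$, $A_s$ tends to $Da(\nabla u)$ uniformly on the support of $\phi$. Hence $\mu\|\phi\|_2^2\le3\tau(p-1)E_u(\phi)$, and (6) follows for small $\tau$. $\square$

**Proposition 1.** *Let $h\in C^1(\overline\Omega)$ and let $u$ be a solution of (1) without dead points. Then $\{\phi\in B\mid\|\phi\|_2^2+E_u(\phi)\le1\}$ is relatively compact in $H$.*

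*Proof.* Let $\{\phi_j\}$ be a sequence in this set, and let $Z=\{x\in\overline\Omega\mid\nabla u(x)=0\}$. For each $\chi\in C_c^\infty(\mathbb R^n\setminus Z)$, the sequence $\{\chi\phi_j\}$ is bounded in $W_0^{1,2}(\Omega)$. By Rellich's theorem and a diagonal argument, we may assume that $\{\phi_j\}$ converges in $L^2(\{|\nabla u|\ge t\})$ for every $t>0$. Since it is bounded in $H$, it follows that

$$\int|\nabla u|^{p-2}(\phi_j-\phi_l)^2\to0\qquad(j,l\to\infty). \tag{7}$$

Fix $\varepsilon>0$, and cover $Z$ by finitely many balls $U_1,\dots,U_m$ given by Lemma 2. Put $U_0=\mathbb R^n\setminus Z$, and choose $\chi_i\in C_c^\infty(U_i)$ with $\sum_{i=0}^m\chi_i^2=1$ on $\overline\Omega$. By density, (6) applies to $\chi_i\psi$ for $\psi\in B$ and $i\ge1$. On the support of $\chi_0$, $|\nabla u|$ is bounded away from zero. Therefore

$$\|\psi\|_2^2\le\|\chi_0\psi\|_2^2+\varepsilon\sum_{i\ge1}E_u(\chi_i\psi)\le2\varepsilon E_u(\psi)+C_\varepsilon\int|\nabla u|^{p-2}\psi^2.$$

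Taking $\psi=\phi_j-\phi_l$ and using (7), we get $\limsup_{j,l\to\infty}\|\phi_j-\phi_l\|_2^2\le8\varepsilon$. Thus $\{\phi_j\}$ is a Cauchy sequence in $H$. $\square$

### 3.2 A Sard theorem

We say that $y\in H$ is *tight* if the difference quotients

$$\frac{K(y+k)-K(y)}{\|k\|_2},\qquad k\in H\setminus\{0\},$$

form a relatively compact subset of $H$. By (4), $\phi=R(y+k)-R(y)$ satisfies $\|\phi\|_2\le\|k\|_2/L$ and $E_{R(y)}(\phi)\le2\|k\|_2^2/L$. So Proposition 1 shows that $y$ is tight whenever $N(y)\in C^1(\overline\Omega)$ and the solution $R(y)$ has no dead points.

The next proof combines a Lyapunov–Schmidt reduction with the measure theory of Lipschitz maps. The latter is used for genericity questions in [7, 18]. Tight points are not known to form an open set, and we use Lebesgue density points to make up for this.

**Proposition 2.** *Let $h_0\in H$ and let $\xi$ be a random perturbation. Almost surely, every tight $y\in H$ with $N(y)=h_0+\xi$ is regular.*

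*Proof.* Fix $m$. Let $P$ be the orthogonal projection onto $H_m=\operatorname{span}\{e_1,\dots,e_m\}$, let $Q=I-P$, and consider the closed set

$$Y_m=\left\{y\in H\ \middle|\ \|Q[K(y+k)-K(y)]\|_2\le\tfrac12\|k\|_2\ \text{ for all }k\in H\right\}.$$

As $m\to\infty$, $Q$ tends to zero uniformly on compact sets, so every tight point belongs to some $Y_m$. Since $Qk=QN_y(k)+Q[K(y+k)-K(y)]$, we have

$$\|k\|_2\le2\|Pk\|_2+2\|QN_y(k)\|_2\qquad(y\in Y_m,\ k\in H). \tag{8}$$

*Reduction.* Fix $b\in QH$, and let $\Sigma=\{y\in Y_m\mid QN(y)=b\}$. By (8), $P$ maps the closed set $\Sigma$ bijectively onto a closed set $D\subset H_m$, with Lipschitz inverse. The formula $\Phi(Py)=PN(y)$ thus defines a Lipschitz map on $D$, which we extend to a Lipschitz map $\Phi:H_m\to H_m$.

Let $D_0$ be the set of density points of $D$ at which $\Phi$ has an invertible derivative. By the Lebesgue density theorem, Rademacher's theorem and the area formula [8], $\Phi(D\setminus D_0)$ is a null subset of $H_m$. We claim that every $y\in\Sigma$ with $Py\in D_0$ is regular.

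*The lower bound.* Let $A=\Phi'(Py)$, and let $k\to0$ in $H$. Since $Py$ is a density point of $D$, there is $y'\in\Sigma$, depending on $k$, such that $\|P(y+k-y')\|_2=o(\|k\|_2)$. Apply (8) at $y'$. Because $QN(y')=QN(y)$, we get

$$\|y+k-y'\|_2\le2\|QN_y(k)\|_2+o(\|k\|_2).$$

Now $PN_y(k)=P[N(y+k)-N(y')]+\Phi(Py')-\Phi(Py)$, and $N$ is Lipschitz on $H$. Hence

$$\|PN_y(k)-APk\|_2\le C\|QN_y(k)\|_2+o(\|k\|_2). \tag{9}$$

It follows that $\|Pk\|_2\le C\|N_y(k)\|_2+o(\|k\|_2)$. Together with (8) at $y$, this proves Definition 1(i).

*The degree.* Consider, for $t\in[0,1]$, the compact perturbations of the identity

$$(1-t)PN_y(k)+tAPk+QN_y(k)\qquad\text{and}\qquad APk+Qk-tQ[K(y+k)-K(y)].$$

At a zero of the first, $QN_y(k)=0$. Then (9) gives $APk=o(\|k\|_2)$, while (8) gives $\|k\|_2\le2\|Pk\|_2$. So $k=0$ is its only small zero, uniformly in $t$. At a zero of the second, $Pk=0$ and $\|k\|_2\le\frac12\|k\|_2$, so $k=0$.

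These two homotopies join $N_y$ to $AP+Q$, whose degree is $\operatorname{sign}\det A$. The claim is proved.

*Conclusion.* Let $\mathcal E_m$ be the image under $N$ of the set of nonregular points of $Y_m$. We have shown that $\mathcal E_m$ meets every translate of $H_m$ in a null set.

For each $j$, the points $y\in H$ satisfying Definition 1(i) with $c=r=1/j$ form a closed set, on which the degree in (ii) is locally constant. So the regular points form a Borel set. Thus $\mathcal E_m$ is analytic, hence universally measurable.

Conditionally on $\{\xi_i\}_{i>m}$, the vector $h_0+\xi$ has a density on a translate of $H_m$. By Fubini's theorem it lies in $\mathcal E_m$ with probability zero. Taking the union over $m$ completes the proof. $\square$

**Theorem 1.** *Let $h_0\in C^1(\overline\Omega)$, let $\xi$ be a random perturbation, and let $h=h_0+\xi$. Almost surely,*

*i) every solution of (1) without dead points is regular,*

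*ii) if $h\in\mathcal U$, then the number of solutions is finite and odd.*

*Proof.* Item (i) follows from Propositions 1 and 2.

For (ii), note that $K$ has sublinear growth on $H$. So the solutions of $y-tK(y)=h$, $0\le t\le1$, are bounded. Hence $N^{-1}(h)$ is compact, and $N$ has degree $1$ at $h$ on large balls. By (i), each point of $N^{-1}(h)$ is isolated and contributes $\pm1$ to this degree. $\square$

The set $\mathcal U$ contains every $h\in C^1(\overline\Omega)$ such that $-h(x)\notin g(\mathbb R)$ at each critical point $x$ of $h$. It thus contains all data without critical points in $\overline\Omega$, whatever $g$ is, and all strictly positive data when $g\ge0$.

## 4 Removing the dead points

A nondegenerate interior critical point of $h$ cannot be destroyed by a uniformly small perturbation. It can, however, be displaced by a perturbation which is uniformly small and arbitrarily small in $H$. Such a perturbation has almost no effect on the solutions. We use this freedom to prove our main result.

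**Theorem 2.** *The open subset $\mathcal U$ of $C^1(\overline\Omega)$ is dense in $C(\overline\Omega)$ for the uniform norm. So is the set of $h\in C^\infty(\overline\Omega)$ for which (1) has a finite, odd number of solutions, all of them regular.*

*Proof.* It suffices to prove that $\mathcal U\cap C^\infty(\overline\Omega)$ is uniformly dense. The second assertion then follows from Theorem 1, applied with a small smooth random perturbation.

Every continuous function is uniformly close to some $h_0\in C^\infty(\overline\Omega)$ whose critical points $x_1,\dots,x_m$ are nondegenerate and lie in $\Omega$. Indeed, one can add a generic linear function to a polynomial. If $m=0$ then $h_0\in\mathcal U$, so assume $m\ge1$.

Fix $\varepsilon>0$. Choose open balls $G_j$ centered at $x_j$, with disjoint closures contained in $\Omega$, such that $|h_0-h_0(x_j)|<\varepsilon$ on $\overline G_j$. Let $\mathcal A$ be the set of $h\in C^\infty(\overline\Omega)$ such that

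a) $h$ has exactly $m$ critical points in $\overline\Omega$, one in each $G_j$, and they are nondegenerate,

b) $|h-h_0(x_j)|<\varepsilon$ on $\overline G_j$ for each $j$, and $|h-h_0|<\varepsilon$ on $\overline\Omega\setminus\bigcup_jG_j$.

The set $\mathcal A$ contains $h_0$, and its elements are within $2\varepsilon$ of $h_0$. It is stable under smooth perturbations which are small in $C^2$. It is also stable under composition with diffeomorphisms which are compactly supported in $\bigcup_jG_j$ and preserve each $G_j$. We shall find $h\in\mathcal A$ with $\mathcal D(h)=\emptyset$.

If $u$ is a solution for some $h\in\mathcal A$, the closed set $\{\nabla u=0\}$ has empty interior. Otherwise $u$, and with it $h=-\Delta_pu-g(u)$, would be constant on a ball, contradicting (a).

**Claim.** *Let $h\in\mathcal A$, let $V\subset C^1(\overline\Omega)$ be an open set containing $\mathcal D(h)$, and let $O_j\subset G_j$, $1\le j\le m$, be nonempty open sets. Then there is $h'\in\mathcal A$, with critical points in $O_1,\dots,O_m$, such that $\mathcal D(h')\subset V$.*

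By (5) and Theorem 1(i), after a small smooth perturbation of $h$ we may assume in addition that all solutions outside $\mathcal D(h)$ are regular. They are then isolated points of a separable metric space, so there are at most countably many of them. By Baire's theorem, there are points $x_j'\in O_j$ at which none of these solutions has vanishing gradient.

Let $x_j''$ be the critical point of $h$ in $G_j$. For large $l$, take a smooth vector field which equals $x_j''-x_j'$ on the segment $[x_j',x_j'']$, for each $j$, and vanishes at distance more than $1/l$ from these segments. Let $\Psi_l$ be its flow at time one, so that $\Psi_l(x_j')=x_j''$.

Then $h\circ\Psi_l$ belongs to $\mathcal A$, and its critical points are $x_1',\dots,x_m'$. Since $n\ge2$, the segments have measure zero, and so $h\circ\Psi_l\to h$ in $H$.

Suppose that for infinitely many $l$ there is $u_l\in\mathcal D(h\circ\Psi_l)\setminus V$. Each $\nabla u_l$ vanishes at one of the points $x_j'$. By Lemma 1(ii), a subsequence converges in $C^1(\overline\Omega)$ to a solution $u$ for the datum $h$. This limit lies outside $V$, hence outside $\mathcal D(h)$, and its gradient vanishes at some $x_j'$. This contradicts the choice of these points. So $h'=h\circ\Psi_l$ satisfies the Claim for large $l$.

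We now apply the Claim finitely many times. The solutions for $h_0$ form a compact subset of $C^1(\overline\Omega)$, and none of them is constant on any $G_j$. So for some $\kappa>0$ they all belong to the open set

$$V_0=\left\{u\in C^1(\overline\Omega)\ \middle|\ \sup_{G_j}|\nabla u|>2\kappa\ \text{ for all }j\right\}.$$

Let $\mathcal K$ be the set of all solutions for all data in $\mathcal A$. By Lemma 1(ii) their gradients are equicontinuous. Cover each $G_j$ by finitely many nonempty open subsets on which $|\nabla u|$ oscillates by less than $\kappa$, for every $u\in\mathcal K$.

List all the ways of selecting one of these subsets in each $G_j$ as $(O_1^i,\dots,O_m^i)$, $i=1,\dots,\nu$. Define open sets

$$V_i=V_{i-1}\cap\left\{u\ \middle|\ |\nabla u(x)|<\kappa\ \text{ for some }x\in O_1^i\cup\dots\cup O_m^i\right\}.$$

If $u\in\mathcal K\cap V_0$, there is a selection $i$ such that $|\nabla u|>\kappa$ on all of $O_1^i\cup\dots\cup O_m^i$. Thus $\mathcal K\cap V_\nu=\emptyset$.

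We have $\mathcal D(h_0)\subset V_0$. Suppose that $h_{i-1}\in\mathcal A$ satisfies $\mathcal D(h_{i-1})\subset V_{i-1}$. The Claim gives $h_i\in\mathcal A$, with critical points in $O_1^i,\dots,O_m^i$, such that $\mathcal D(h_i)\subset V_{i-1}$. The gradient of any element of $\mathcal D(h_i)$ vanishes at one of these critical points, so in fact $\mathcal D(h_i)\subset V_i$. At the last step we get $\mathcal D(h_\nu)\subset\mathcal K\cap V_\nu=\emptyset$. $\square$

Suppose that $g$ is only locally Lipschitz, like $e^u$ or $u-u^3$. Theorem 2 then applies to its truncations. Hence, for each $M$, there is a uniformly dense set of smooth data for which (1) has finitely many solutions with $\|u\|_{L^\infty}\le M$.

We do not know whether the restriction to $\mathcal U$ can be dropped in Theorem 1(ii). Proposition 1 can fail at a dead point, even if it is a nondegenerate critical point of $h$. To see this, let $p>4$ and $g(s)=s$, and let $u\in C_c^\infty(\Omega)$ equal $|x|^2$ near $0\in\Omega$. There $h=-|x|^2-C|x|^{p-2}$. For $\phi\in C_c^\infty(\mathbb R^n)$, the functions $r^{-n/2}\phi(x/r)$ concentrate at the origin as $r\to0$, while their energies $E_u$ are $O(r^{p-4})$.

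## 5 Hypomonotonicity and the proximal method

We take the regularizing function $f(u)=\frac1p\|u\|^p$. Then $f'=-\Delta_p$ and $f_*(v)=\frac1q\|v\|_*^q$. The map $f_*'=(f')^{-1}$ is odd and continuous, and

$$\|f_*'(v)\|=\|v\|_*^{q-1},\qquad\langle f_*'(v),v\rangle=\|v\|_*^q.$$

The Bregman distance $D_f(w,u)=f(w)-f(u)-\langle w-u,f'(u)\rangle$ satisfies

$$D_f(w,u)\ge\frac{c_p}p\|w-u\|^p. \tag{10}$$

In this section $h$ is any element of $B^*$, and $\bar u$ is a regular solution of (1).

**Proposition 3.** *There are $\delta,\rho_0>0$ such that*

$$\|u-\bar u\|\le\rho_0\|T(u)-h\|_*^{q-1}\qquad\text{whenever }\|u-\bar u\|\le\delta. \tag{11}$$

*In particular, (2) holds on this ball with $\rho=\rho_0$.*

*Proof.* Put $v=T(u)-h$, $y=h+2L\bar u$ and $k=2L(u-\bar u)$. Then $\bar u=R(y)$ and $u=R(y+k+v)$. Let $u'=R(y+k)$. By (4),

$$c_p\|u-u'\|^p+L\|u-u'\|_2^2\le\|v\|_*\|u-u'\|.$$

Young's inequality gives $\|u-u'\|_2^2\le C\|v\|_*^q$. Moreover,

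$$N_y(k)=k-2L(u'-\bar u)=2L(u-u').$$

For small $\delta$, Definition 1(i) therefore yields $\|u-\bar u\|_2^2\le C\|v\|_*^q$. By (3),

$$c_p\|u-\bar u\|^p\le\|v\|_*\|u-\bar u\|+C\|v\|_*^q.$$

Hence $\|u-\bar u\|^p\le C\|v\|_*^q$. This is (11), because $q/p=q-1$. $\square$

The next lemma takes the place of the maximality assumption in [10].

**Lemma 3.** *There is $\eta_0\in(0,\delta]$ with the following property. Let $0\le\eta\le\eta_0$, and let $S:B\to B^*$ be single-valued, everywhere defined and maximal monotone, with*

$$2\rho_0\|S(u)\|_*^{q-1}\le\|u-\bar u\|+\eta\qquad\text{for all }u\in B. \tag{12}$$

*Then $T(u)+S(u)=h$ has a solution with $\|u-\bar u\|\le\eta$. In particular, $T$ maps every neighborhood of $\bar u$ onto a neighborhood of $h$.*

*Proof.* For $t\in[0,1]$ and $u\in H$, define

$$\Gamma_t(u)=(T+2LI+tS)^{-1}(h+2Lu).$$

The operator being inverted is maximal monotone, strictly monotone and coercive. By (3) and the monotonicity of $S$, the values of $\Gamma_t$ on bounded sets are bounded in $B$, uniformly in $t$. For the same reasons, $\phi=\Gamma_t(u)-\Gamma_{t'}(u')$ satisfies

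$$c_p\|\phi\|^{p-1}\le C\|u-u'\|_2+|t-t'|\,\|S(\Gamma_{t'}(u'))\|_*.$$

Since $S$ is bounded on bounded sets by (12), $\Gamma_t$ is a compact homotopy in $H$.

With $y$ and $k$ as in the previous proof, $2L(u-\Gamma_0(u))=N_y(k)$. So we can fix $r>0$ such that $I-\Gamma_0$ has degree $\pm1$ on $\{\|u-\bar u\|_2<r\}$ and $Lr^2\le c_p\delta^p/2$.

Let $u=\Gamma_t(u)$ with $\|u-\bar u\|_2\le r$. Then $T(u)-h=-tS(u)$, and (3) and the monotonicity of $S$ give

$$c_p\|u-\bar u\|^p\le Lr^2+\|S(\bar u)\|_*\|u-\bar u\|.$$

For small $\eta_0$, (12) ensures that $\|S(\bar u)\|_*\le c_p\delta^{p-1}/2$, and so $\|u-\bar u\|\le\delta$. Now (11) and (12) imply $\|u-\bar u\|\le\eta$. Decreasing $\eta_0$ if necessary, we get $\|u-\bar u\|_2<r$.

Thus no fixed point lies on the boundary of the ball, and $\Gamma_1$ has a fixed point inside it, which satisfies $\|u-\bar u\|\le\eta$. The last assertion follows by taking $S$ constant. $\square$

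We turn to the inexact proximal-extragradient method of [10]. As in [15, 11, 10], the subproblems are restricted to a neighborhood of the solution. The parameters are $\rho>0$, $\sigma\in[0,1)$ and $\gamma_k\ge\gamma>0$.

**Algorithm 1**

1. Given $u^k$, find $z^k$ with $\|z^k-\bar u\|\le\delta$ such that $v^k=T(z^k)-h$ and $w^k=z^k+\rho f_*'(v^k)$ satisfy
$$D_f\big(w^k,f_*'[f'(u^k)-\gamma_kv^k]\big)\le\sigma D_f(w^k,u^k). \tag{13}$$

2. Set $u^{k+1}=f_*'[f'(u^k)-\gamma_kv^k]$.

**Theorem 3.** *Let $\bar u$ be a regular solution of (1), and let $\rho\ge2\rho_0$. If $D_f(\bar u,u^0)\le c_p\eta_0^p/p$, then*

*i) Step 1 can be carried out at every iteration,*

*ii) every sequence generated by Algorithm 1 satisfies $\sum_k\|u^k-\bar u\|^p<\infty$, and in particular converges to $\bar u$ in the norm of $B$.*

*Proof.* Suppose inductively that $D_f(\bar u,u^k)\le c_p\eta_0^p/p$. By (10), $\eta:=\|u^k-\bar u\|\le\eta_0$. The map

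$$M(s)=f_*'[f'(u^k)+\gamma_ks]+\rho f_*'(s),\qquad s\in B^*,$$

is continuous and strictly monotone, and $\langle M(s)-u^k,s\rangle\ge\rho\|s\|_*^q$. So it has an everywhere defined maximal monotone inverse $S$, and $\rho\|S(z)\|_*^{q-1}\le\|z-u^k\|$. This implies (12).

By Lemma 3, there is $z$ with $\|z-\bar u\|\le\delta$ such that $v=T(z)-h$ equals $-S(z)$. Then $z=M(-v)$, which makes the left hand side of (13) vanish. Thus Step 1 can be carried out.

Now let $z^k$ be any admissible choice. By (11),

$$\langle w^k-\bar u,v^k\rangle\ge(\rho-\rho_0)\|v^k\|_*^q,\qquad\|w^k-\bar u\|\le(\rho+\rho_0)\|v^k\|_*^{q-1}. \tag{14}$$

As in [10, Proposition 2], expanding the Bregman distances and using (13) and (14) gives

$$\begin{aligned}D_f(\bar u,u^{k+1})-D_f(\bar u,u^k)&=D_f(w^k,u^{k+1})-D_f(w^k,u^k)-\gamma_k\langle w^k-\bar u,v^k\rangle\\&\le-(1-\sigma)D_f(w^k,u^k)-\gamma\rho_0\|v^k\|_*^q.\end{aligned}$$

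This completes the induction. It also shows that $\sum_kD_f(w^k,u^k)$ and $\sum_k\|v^k\|_*^q$ are finite. By (10) and (14), so are $\sum_k\|w^k-u^k\|^p$ and $\sum_k\|w^k-\bar u\|^p$, and (ii) follows. $\square$

By Theorems 1 and 2, these conclusions hold at every solution for almost every $h\in\mathcal U$, and for a uniformly dense set of smooth data.

## 6 Failure in the sense of category

Since $C(\overline\Omega)$ is dense in $B^*$, Theorem 2 gives a dense subset of $B^*$ on which the number of solutions is finite. For a proper $C^1$ Fredholm map of index zero, this would hold on an open dense set. We now show that $T$ behaves very differently.

Throughout this section $g(s)=\lambda s$ with $\lambda>0$, and $L=\lambda$.

**Lemma 4.** *The regular points are dense in $B$.*

*Proof.* Let $u=R(y)$ be such that $|\nabla u|$ lies almost everywhere between two positive constants. The operator $\mathcal L_u=-\operatorname{div}(Da(\nabla u)\nabla\,\cdot\,)$, with Dirichlet conditions, is then uniformly elliptic and has compact resolvent in $H$. We claim that

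$$R(y+k)-u=(\mathcal L_u+\lambda)^{-1}k+o(\|k\|_2)\quad\text{in }H. \tag{15}$$

Let $t_j\downarrow0$ and $\|k_j\|_2=1$, and put $\phi_j=[R(y+t_jk_j)-u]/t_j$. By (4), $\{\phi_j\}$ is bounded in $W_0^{1,2}(\Omega)$ and $t_j^{p-2}\|\phi_j\|^p\le C$. Along a subsequence, $k_j\to k$ weakly in $H$, and $\phi_j\to\phi$ weakly in $W_0^{1,2}(\Omega)$ and strongly in $H$. We have

$$-\operatorname{div}\frac{a(\nabla u+t_j\nabla\phi_j)-a(\nabla u)}{t_j}+\lambda\phi_j=k_j. \tag{16}$$

For $\zeta$ in a bounded set, any $\omega\in\mathbb R^n$ and any $\varepsilon>0$,

$$|a(\zeta+\omega)-a(\zeta)-Da(\zeta)\omega|\le\varepsilon|\omega|+C_\varepsilon|\omega|^{p-1}.$$

By Hölder's inequality, the quotient in (16) therefore differs from $Da(\nabla u)\nabla\phi_j$ in $L^1$ by at most $C\varepsilon+C_\varepsilon' t_j^{(p-2)/p}$. Passing to the limit in the sense of distributions gives $\phi=(\mathcal L_u+\lambda)^{-1}k$. This is also the strong limit of $(\mathcal L_u+\lambda)^{-1}k_j$, so (15) holds.

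Thus $N_y$ has the Fréchet derivative $I-2\lambda(\mathcal L_u+\lambda)^{-1}$ at $0$. If $\lambda$ is not an eigenvalue of $\mathcal L_u$, this derivative is invertible, and $u$ is regular by the Leray–Schauder index formula. Since $\mathcal L_{su}=s^{p-2}\mathcal L_u$, the point $su$ is regular for all but countably many $s>0$.

Finally, the functions $u$ considered above are dense in $B$. Indeed, compactly supported continuous piecewise affine functions with finitely many pieces are dense. Adding to one of them a sufficiently small positive multiple of $\operatorname{dist}(\cdot,\partial\Omega)$, whose gradient has length one almost everywhere, gives a function of the required kind. $\square$

**Theorem 4.** *Let $g(s)=\lambda s$ with $\lambda>0$. For all $h$ in a residual subset of $B^*$,*

*i) problem (1) has infinitely many solutions,*

*ii) there is a solution $\bar u$ such that (2) fails in every neighborhood of $\bar u$, for every $\rho>0$ and every regularizing function $f$ for which $f_*'$ is continuous at $0$ and $f_*'(0)=0$.*

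*Proof.* Let $J(u)=\frac1p\|u\|^p-\frac\lambda2\|u\|_2^2$, so that $J'=T$. Consider the closed set

$$\mathcal M=\{u\in B\mid J(u')\ge J(u)+\langle u'-u,T(u)\rangle\ \text{ for all }u'\in B\}.$$

For every $h$, the functional $J-h$ is coercive and weakly sequentially lower semicontinuous, so it has a minimizer. Hence $T(\mathcal M)=B^*$.

If $u\in C_c^\infty(\Omega)$, choose a nonzero $\psi\in C_c^\infty(\Omega)$ whose support is disjoint from that of $u$. For small $t>0$,

$$J(u+t\psi)+J(u-t\psi)-2J(u)=\tfrac2pt^p\|\psi\|^p-\lambda t^2\|\psi\|_2^2<0.$$

So $u\notin\mathcal M$. Thus $\mathcal M$ is nowhere dense.

Let $W_0\subset B^*$ be nonempty and open. We construct nonempty open sets $W_0\supset W_1\supset\cdots$ and pairwise disjoint closed balls $X_1,X_2,\ldots$ in $B\setminus\mathcal M$, such that $W_j\subset T(X_j)$.

Suppose that this has been done up to $j$. The open set $T^{-1}(W_j)\setminus(X_1\cup\dots\cup X_j)$ is nonempty, since it contains a point of $\mathcal M$. It remains nonempty and open after $\mathcal M$ is removed. By Lemma 4, it then contains a closed ball $X_{j+1}$ centered at a regular point $u$. By Lemma 3, $T(X_{j+1})$ is a neighborhood of $T(u)\in W_j$. We take for $W_{j+1}$ the intersection of its interior with $W_j$.

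Every $h\in W_j$ gives at least $j$ solutions. Since $W_0$ was arbitrary, the data with at least $j$ solutions contain an open dense set. This proves (i).

By Lemma 1(i), $T^{-1}$ is upper semicontinuous, and its values are nonempty and compact. Fort's theorem [9] states that such a map, from a complete metric space to a metric space, is also lower semicontinuous on a residual set. Take $h$ in that set satisfying (i), and let $\bar u$ be an accumulation point of $T^{-1}(h)$.

Any open neighborhood of $\bar u$ contains another solution $u'$. Choose $v_0\in B^*$ with $\langle u'-\bar u,v_0\rangle=-1$. By lower semicontinuity, there are $u_t$ such that $T(u_t)=h+tv_0$ and $u_t\to u'$ as $t\downarrow0$. For $u=u_t$, the left hand side of (2) is $-t+o(t)$ and the right hand side is $o(t)$. This proves (ii). $\square$

The conditions on $f$ in (ii) hold for all the regularizing functions admitted in [10]. So, for this operator, the expectation that hypomonotonicity is generic is false in the sense of category in $B^*$. In the form (2), it is true for almost every $h\in\mathcal U$, and hence for a dense set of data.
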